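\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Controllability of Linear Systems on Heisenberg Groups and Two-Step Nilpotent Lie Groups}
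\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit necessary and sufficient controllability condition for all linear systems with unbounded inputs on the Heisenberg groups $\Hh^n$. It removes the decoupling assumption from a theorem of Dath and Jouan, and proves their conjecture in a corrected form.

On any simply connected two-step nilpotent group we show that, under the rank condition, controllability fails only when the forward or the backward reachable set of the identity lies on one side of a quadric.

For one-input systems, and for any number of inputs under a spectral condition, the problem then reduces to the quotients with one-dimensional derived algebra. An example shows that this reduction is false in general.
\end{abstract}

\section{Introduction}

We study the global controllability of the systems
$$
(\Sigma)\qquad \dot g=\X(g)+\sum_{j=1}^m u_jB_j(g)
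$$
on a connected and simply connected nilpotent Lie group $G$ of step two. The flow of $\X$ consists of automorphisms, the fields $B_j$ are right-invariant, and the inputs are not bounded.

Our starting point is the work of Dath and Jouan, who settled the case of the three-dimensional Heisenberg group in \cite{DJ1}. On $\Hh^n$ they obtained in \cite{DJ2} some necessary conditions, some sufficient ones, and a full criterion for the completely decoupled systems. They also conjectured that a certain quadratic obstruction is the only one for regular systems. We prove three results, all under the rank condition, which is necessary for controllability.
\begin{itemize}
\item Theorem \ref{heis} characterizes the controllable systems on $\Hh^n$, and on $\Hh^n\times\R^k$, for every drift and every family of controlled fields. The test involves the sign of a rational Hermitian matrix and two subspaces of the Lie algebra. The conjecture follows, once its statement is corrected (Section \ref{conseq}).
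\item Theorem \ref{twostep} is a necessary and sufficient condition on every group $G$ as above: neither the forward nor the backward reachable set of the identity lies on one side of a quadric.
\item Theorem \ref{reduc} reduces the problem on $G$ to Theorem \ref{heis}. It applies to all one-input systems. It also applies whenever the nonzero real eigenvalues of the drift on the derived algebra are semisimple and no ratio of two of them lies in $(1,2)$. This interval cannot be made smaller.
\end{itemize}

The related results that we know of address other questions. Da Silva \cite{DS1,DS2} draws controllability properties from the assumption that a reachable set is open, and \cite{DDR} classifies the control sets of singular systems on $\Hh^1$. Quadratic obstructions in small time are studied in \cite{BM,BP}. Closer to our problem, Brockett \cite{Br} gives controllability conditions for a linear system followed by the integration of a quadratic form. In our equations (\ref{coord}) the last variable also has its own linear dynamics and receives linear terms, and both features affect the answer.

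The proofs use the controls whose trajectory is closed in the abelianization of $G$, and borrow several known ideas. The obstruction on $\Hh^n$ is built from the Kalman--Yakubovich--Popov lemma, and the subspace $\fs$ of Section \ref{secheis} comes from the algorithm for almost controllability subspaces \cite{Wi2}. The use of time shifts to obtain convexity goes back to Megretski and Treil \cite{MT}; we combine it with the tangent wedge of a closed semigroup \cite{HHL}. Theorems \ref{twostep} and \ref{reduc} are analogues of the criteria of Schmitendorf and Barmish \cite{SB} and of Brammer \cite{Bra} for constrained linear systems in $\R^n$.

Section \ref{basic} gathers the known results that we need. Section \ref{sectwo} deals with general two-step groups, Section \ref{secheis} with Heisenberg groups, and Section \ref{secred} with the reduction of the former to the latter.

\section{Basic definitions and known results}\label{basic}

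\subsection{Linear systems and the rank condition}

We refer to \cite{Jo,DJ2} for details. Let $\g$ be the Lie algebra of the right-invariant vector fields on $G$. The linear field $\X$ defines the derivation $D=-\operatorname{ad}\X$ of $\g$, and its flow is $\exp Y\mapsto\exp(e^{tD}Y)$. As $G$ is simply connected, every derivation arises in this way. Inputs are measurable and locally bounded. We set
$$
\fb=\Span\{B_1,\dots,B_m\},\qquad \fk=\fb+D\fb+D^2\fb+\cdots.
$$

The system is \emph{controllable} if any point can be steered to any other one. Let $\A$ be the set of points reachable from the identity, and $\A^-$ the set of points that can be steered to it. Time reversal, which replaces $(D,B_j)$ by $(-D,-B_j)$, exchanges these sets.

The \emph{rank condition} means that $\fk$ generates $\g$. Under this condition the forward and backward reachable sets of every point have nonempty interior (Krener's theorem, see \cite[Chapter 3]{Ju}). If moreover $\A$ and $\A^-$ are dense, the forward sets meet $\A^-$ and the backward ones meet $\A$, so that $(\Sigma)$ is controllable.

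\subsection{The Kalman--Yakubovich--Popov lemma}

A real quadratic form $q$ is extended to complex vectors by $q(a+ib)=q(a)+q(b)$.

\begin{theorem}[\cite{Wi1,Ya}]\label{kyp}
Let $\dot x=Hx+Bu$ be a controllable linear system on a finite-dimensional real space $V$, and let $q$ be a quadratic form on $V\times\R^m$. Assume that $q((i\omega-H)^{-1}Bv,v)\geq0$ for all $v\in\C^m$ and all $\omega\in\R$ such that $i\omega$ is not an eigenvalue of $H$. Then there is a real symmetric bilinear form $p$ on $V$ such that
$$
q(x,u)+p(x,Hx+Bu)\geq0\qquad\mbox{for all }(x,u)\in V\times\R^m.
$$
\end{theorem}

\subsection{Decoupled systems on $\Hh^n$}

The Lie algebra of $\Hh^n$ has a basis $X_1,Y_1,\dots,X_n,Y_n,Z$ whose nonzero brackets are $[X_j,Y_j]=Z$. A \emph{completely decoupled} system has $m=n$ and, in a suitable basis of this kind,
\begin{equation}\label{decoupled}
B_j=X_j,\quad DX_j=c_jY_j,\quad DY_j=b_jX_j+dY_j+f_jZ,\quad DZ=dZ,
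\end{equation}
with $c_1=1$ and all $c_j\neq0$. It restricts to a one-input system $(\Sigma_j)$ on the subgroup generated by $X_j,Y_j,Z$. The criterion of Dath and Jouan reads as follows.

\begin{theorem}[{\cite[Theorems 8--10]{DJ2}}]\label{dj}
A completely decoupled system is controllable if and only if some $(\Sigma_j)$ is controllable or some $c_j$ is negative.
\end{theorem}

\section{Linear systems on two-step nilpotent groups}\label{sectwo}

\subsection{Exponential coordinates}

The derived algebra $\z=[\g,\g]$ is central and $D$-invariant. Fix a complement $V$ of $\z$. For $x\in V$ and $z\in\z$ we write, according to $\g=V\oplus\z$,
$$
D(x+z)=Ax+(Lx+Cz),\qquad \sum_j u_jB_j=Bu+Eu.
$$
Identify $G$ with $\g$ through the exponential map. Then $\X(\xi)=D\xi$, and the right-invariant field $Y$ takes the value $Y+\frac12[\xi,Y]$ at $\xi$, the bracket being that of vector fields. Hence $(\Sigma)$ becomes
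\begin{equation}\label{coord}
\dot x=Ax+Bu,\qquad \dot z=Cz+Lx+Eu+\tfrac12[x,Bu].
\end{equation}
A subspace generates $\g$ if and only if it projects onto $V$. The rank condition is therefore the Kalman condition for $(A,B)$, which is clearly necessary for controllability.

\subsection{Loops}

\begin{definition}
A \textbf{loop} is a compactly supported input $u:\R\to\R^m$ for which $\dot x=Ax+Bu$ has a compactly supported solution $x$.
\end{definition}

This solution is unique, and vanishes outside any interval that supports $u$. Let $\U(I)$ be the vector space of the loops supported in the interval $I$, and let $\U_+=\U([0,\infty))$ and $\U_-=\U((-\infty,0])$. We associate to a loop the vector $F(u)=F_1(u)+F_2(u)$ of $\z$, where
$$
F_1(u)=\int_\R e^{-tC}(Lx+Eu)\,dt,\qquad F_2(u)=\frac12\int_\R e^{-tC}[x,Bu]\,dt.
$$
The map $F_1$ is linear and $F_2$ is quadratic. Both are additive on loops supported in non-overlapping intervals, and
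\begin{equation}\label{shift}
F_i(u(\cdot-\tau))=e^{-\tau C}F_i(u).
\end{equation}
By (\ref{coord}), $F(u)$ is the increment of $e^{-tC}z(t)$ along the loop. Thus
\begin{equation}\label{trace}
\A\cap\z=F(\U_-),\qquad \A^-\cap\z=-F(\U_+).
\end{equation}
Time reversal exchanges $\U_+$ and $\U_-$ and changes the sign of $F$.

\begin{lemma}\label{interior}
Under the rank condition, $F_2(\U_+)$ has nonempty interior in $\z$.
\end{lemma}

\demo The map $x+z\mapsto Ax+Cz$ is again a derivation. So we may assume that $L=0$ and $E=0$, which changes neither $F_2$ nor the rank condition and gives $F=F_2$. Take an interior point of $\A$ and an input that steers its $x$-component to $0$. This input acts as a diffeomorphism of $G$ that maps $\A$ into itself, so $\A$ has an interior point in $\z$. By time reversal so has $\A^-$, and (\ref{trace}) gives the result. \fin

\subsection{A controllability criterion}

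\begin{theorem}\label{twostep}
Let $G$ be simply connected and two-step nilpotent, and let $(\Sigma)$ satisfy the rank condition. The following assertions are equivalent:
\begin{enumerate}
\item[(i)] $(\Sigma)$ is controllable;
\item[(ii)] neither $\A$ nor $\A^-$ is contained in a set $\{\mu(z)+P(x)\geq0\}$, where $\mu\in\z^*\setminus\{0\}$ and $P$ is a polynomial of degree at most two;
\item[(iii)] $\inf_{\U_+}\mu F=\inf_{\U_-}\mu F=-\infty$ for all $\mu\in\z^*\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\demo Clearly (i) implies (ii). Suppose that (iii) fails. Up to time reversal, some $\mu\neq0$ satisfies $\mu\geq-\kappa$ on $F(\U_-)=\A\cap\z$. There is an input, depending linearly on $x$, that steers $x$ to $0$ in time $1$. It steers $(x,z)$ to $(0,e^Cz+S(x))$, where $S$ is polynomial of degree at most two. Hence $\mu e^Cz+\mu S(x)+\kappa\geq0$ on $\A$, and (ii) fails.

Assume now (iii). The sets $R_T=F(\U([T,\infty)))=e^{-TC}R_0$ decrease as $T$ increases, and no nonzero linear form is bounded below on any of them. Let
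$$
K=\bigcap_{T\geq0}\overline{R_T}.
$$
If $r\in R_T$, then $r+R_{T'}\subset R_T$ for large $T'$ by additivity, so $r+K\subset\overline{R_T}$. Therefore
\begin{equation}\label{semigroup}
\overline{R_T}+K\subset\overline{R_T}.
\end{equation}
In particular $K$ is a closed semigroup containing $0$, and $W=\{v;\ \R_+v\subset K\}$ is a closed convex cone. We claim that the subspace $\fe=W\cap(-W)$ is equal to $\z$.

If not, write $\z=\fe\oplus\ff$ with $\ff\neq0$, and let $\pi$ be the projection onto $\ff$ along $\fe$. By (\ref{semigroup}) we have $\pi R_T\subset\overline{R_T}$. The closed convex cone $W\cap\ff$ contains no line. So there is a form $\mu\in\z^*$ of norm $1$ that vanishes on $\fe$ and is positive on $(W\cap\ff)\setminus\{0\}$.

For each integer $k\geq0$ choose $u_k\in\U([k,\infty))$ with $\mu F(u_k)<-1$. Replacing $u_k$ by $-u_k$ if necessary, we also have $\mu F_1(u_k)\leq0$. The curve
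$$
\gamma_k(s)=\pi F(su_k)=s\,\pi F_1(u_k)+s^2\pi F_2(u_k),\qquad s\in\R,
$$
lies in $\overline{R_k}$, and $|\gamma_k(1)|>1$. The affine function $\mu\gamma_k(s)/s$ is nonpositive at $0$ and at $1$, so $\mu\gamma_k\leq0$ on $[0,1]$. Multiply $u_k$ by the first $s>0$ at which $|\gamma_k(s)|=1$. We then have
$$
|\gamma_k|\leq1\mbox{ on }[0,1],\qquad |\gamma_k(1)|=1,\qquad \mu\gamma_k(1)\leq0.
$$
The coefficients of $\gamma_k$ are now bounded. A subsequence converges to a curve $\gamma(s)=sa+s^2b$, with $a,b\in\ff$, which lies in $K$ for all real $s$.

As $K$ is a closed semigroup, it contains $\lim_{j\to\infty}j\gamma(s/j)=sa$ for all $s\in\R$. Hence $a\in\fe\cap\ff=\{0\}$. It follows that $b\in W\cap\ff$, $|b|=1$ and $\mu(b)\leq0$, contrary to the choice of $\mu$. This proves the claim.

Thus $\A^-\cap\z=-R_0$ is dense in $\z$, and by time reversal so is $\A\cap\z$. An input that steers $0$ to $x$ in $V$ maps $\A$ into itself, and maps $\z$ onto $x+\z$ by an affine bijection. So $\A$ is dense in $G$. The same holds for $\A^-$, and $(\Sigma)$ is controllable. \fin

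\section{Necessary and sufficient conditions on Heisenberg groups}\label{secheis}

In this section $\dim\z=1$, that is $G=\Hh^n\times\R^k$ with $n\geq1$ and $k\geq0$. We identify $\z$ with $\R$ by choosing a generator $Z$, and we set
$$
DZ=dZ,\qquad [x,y]=\sigma(x,y)Z,\qquad H=A-\tfrac d2,\qquad \Delta=D-d.
$$
Then $\Delta Z=0$ and, since $D$ is a derivation,
\begin{equation}\label{ham}
\sigma(Hx,y)+\sigma(x,Hy)=0\qquad(x,y\in V).
\end{equation}
Extend $\sigma$ bilinearly to complex vectors, and let $(\varepsilon_j)$ be the canonical basis of $\R^m$. For $\omega\in\R$ such that $i\omega$ is not an eigenvalue of $H$, the \emph{Popov matrix} $\Pi(\omega)$ is the $m\times m$ matrix with entries
$$
\Pi_{jk}(\omega)=\sigma\big((i\omega-H)^{-1}B\varepsilon_k,\,B\varepsilon_j\big).
$$
It is rational in $\omega$, and Hermitian by (\ref{ham}).

Let $\fc=\{\xi\in\g;\ [\xi,\fb]=0\}$ be the centralizer of $\fb$. The subspaces
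$$
\fs_0=\{0\},\qquad \fs_{j+1}=\fc\cap(\fb+\Delta\fs_j)
$$
increase, and reach their limit $\fs$ in at most $\dim\g$ steps. We consider three conditions.
\begin{enumerate}
\item[(C1)] The number $v^*\Pi(\omega)v$ takes both positive and negative values as $\omega$ and $v\in\C^m$ vary.
\item[(C2)] $Z\in\fs$.
\item[(C3)] $d=0$ and $Z\in\fk$.
\end{enumerate}
The last two are rank computations. The first one is read off the signs of the principal minors of $\Pi$, which are real rational functions of one variable.

\subsection{Obstruction to controllability}

\begin{definition}
A \textbf{barrier} is a function $w=\pm z+P(x)$, where $P$ is a polynomial of degree at most two with $P(0)=0$, such that along all trajectories
$$
\dot w=dw+l(x)+Q(x).
$$
Here $Q$ is a nonnegative quadratic form, $l$ is a linear form with $\ker Q\subset\ker l$, and $l=0$ if $d=0$.
\end{definition}

A barrier prevents controllability, by the argument of \cite[Section 4.1]{DJ2}. If $d=0$, then $w$ is nondecreasing. If $d\neq0$, then $l+Q\geq-\kappa$ for some $\kappa$, so $e^{-dt}(w-\kappa/d)$ is nondecreasing and no trajectory leaves $\{w\geq\kappa/d\}$.

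\begin{proposition}\label{obstruction}
If the rank condition holds and (C1), (C2), (C3) all fail, then there is a barrier.
\end{proposition}

\demo \textit{Step 1: the quadratic part.} Changing $Z$ into $-Z$ if necessary, we may assume that $\Pi(\omega)\geq0$ for all $\omega$. The form $q(x,u)=\frac12\sigma(x,Bu)$ takes the value $\frac12v^*\Pi(\omega)v$ at $((i\omega-H)^{-1}Bv,v)$, so Theorem \ref{kyp} applies. The resulting inequality is affine in $u$, and therefore splits into
\begin{equation}\label{lure}
p(x,Bu)+\tfrac12\sigma(x,Bu)=0,\qquad Q(x):=p(x,Hx)\geq0.
\end{equation}
Among the symmetric forms $p$ that satisfy (\ref{lure}) for all $x$ and $u$, choose one for which \emph{the rank of $Q$ is maximal}. Let $N=\ker Q\subset V$.

Let $\theta\in\g^*$ satisfy $\theta(Z)=1$ and $\theta(\fb)=0$. By (\ref{coord}) and (\ref{lure}), the function $w=\theta(x+zZ)+\frac12p(x,x)$ satisfies
$$
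\dot w=dw+\theta(\Delta x)+Q(x).
$$
If $d=0$, then $\g=\fk\oplus\R Z$ because (C3) fails, and $\Delta\g\subset\fk$. The form $\theta$ with kernel $\fk$ gives a barrier.

Assume from now on that $d\neq0$. We need $\theta$ to vanish on $\Delta N$ as well, so it remains to prove that
\begin{equation}\label{goal}
Z\notin\fb+\Delta N.
\end{equation}

\textit{Step 2: we have $N\subset B\R^m+(A-d)N$.} Let $\beta\in V^*$ vanish on the right-hand side. The form $\rho=\beta\circ(A-d)$ vanishes on $N$, so $\rho^2\leq\kappa Q$ for some $\kappa>0$. For $0<\epsilon<1/\kappa$, the form $p'=p+\epsilon d\,\beta\otimes\beta$ satisfies the first relation in (\ref{lure}). Since $\beta\circ H=\rho+\frac d2\beta$, the corresponding quadratic form is
$$
Q'=Q+\epsilon d\,\beta\rho+\epsilon\frac{d^2}{2}\beta^2\ \geq\ (1-\epsilon\kappa)Q+\epsilon\frac{d^2}{4}\beta^2.
$$
Thus $Q'\geq0$ and $\ker Q'\subset N\cap\ker\beta$. By maximality of the rank, $\beta$ vanishes on $N$. This proves the inclusion.

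\textit{Step 3: a chain from $0$ to $Z$.} Suppose that (\ref{goal}) is false, and set $\widehat N=N+\R Z$. The space $\fb+\Delta\widehat N$ contains $Z$, and by Step 2 its projection to $V$ contains $N$. So it contains $\widehat N$. We can therefore choose $\xi_0=Z,\xi_1,\xi_2,\dots$ in $\widehat N$ with $\xi_k-\Delta\xi_{k+1}\in\fb$.

These vectors satisfy a linear relation $\sum_{k=0}^ra_k\xi_k=0$ with $a_r=1$. Put $\eta_j=\sum_{k=j}^ra_k\xi_{k-j}\in\widehat N$. As $\Delta\xi_0=0$, we get
\begin{equation}\label{chain}
\eta_0=0,\qquad\eta_r=Z,\qquad\eta_{j+1}-\Delta\eta_j\in\fb\quad(0\leq j<r).
\end{equation}

\textit{Step 4: the chain lies in $\fc$.} Let
$$
M=\{y\in V;\ p(x,y)+\tfrac12\sigma(x,y)=0\mbox{ for all }x\in V\}.
$$
This space contains $B\R^m$. Since $p$ is symmetric and $\sigma$ is skew-symmetric, $\sigma$ vanishes on $M\times M$. Hence $M+\R Z\subset\fc$.

If $y\in M\cap N$, then $Hy\in M$. Indeed, using in turn $y\in\ker Q$, $y\in M$ and (\ref{ham}),
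$$
p(x,Hy)=-p(Hx,y)=\tfrac12\sigma(Hx,y)=-\tfrac12\sigma(x,Hy).
$$
The $V$-components $y_j\in N$ of the $\eta_j$ satisfy $y_0=0$ and $y_{j+1}\in(H-\frac d2)y_j+B\R^m$. By induction they all belong to $M$, so $\eta_j\in\fc$. Now (\ref{chain}) gives $\eta_j\in\fs_j$, and so $Z\in\fs$. This is excluded, and (\ref{goal}) is proved. \fin

\subsection{Sufficient controllability conditions}

\begin{lemma}\label{loops}
Assume the rank condition.
\begin{enumerate}
\item[(a)] Under (C1), $F_2$ takes both positive and negative values.
\item[(b)] Under (C2), some loop has $F_1=1$ and $F_2=0$. Moreover $\det\Pi\equiv0$.
\item[(c)] Under (C3), some loop has $F_1=1$.
\item[(d)] In all cases $\Pi\not\equiv0$.
\end{enumerate}
\end{lemma}

\demo Put $\tilde x=e^{-dt/2}x$ and $\tilde u=e^{-dt/2}u$. Then $\dot{\tilde x}=H\tilde x+B\tilde u$ and $F_2(u)=\frac12\int\sigma(\tilde x,B\tilde u)\,dt$.

(a) Let $v^*\Pi(\omega)v$ be nonzero, of a prescribed sign. By continuity we may assume that $\omega\neq0$. Along the periodic solution
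$$
\tilde u=\re(e^{i\omega t}v),\qquad\tilde x=\re\big(e^{i\omega t}(i\omega-H)^{-1}Bv\big),
$$
the mean value of $\sigma(\tilde x,B\tilde u)$ is $\frac12v^*\Pi(\omega)v$. Steer $0$ to $\tilde x(0)$, follow this solution during $j$ periods, and return to $0$. The contributions of the first and last arcs do not depend on $j$. So $F_2$ has the prescribed sign for large $j$.

(b) By the definition of $\fs$ there are $\eta_0,\dots,\eta_r\in\fc$ that satisfy (\ref{chain}). Let $\phi$ be smooth, equal to $0$ for $t\leq0$ and to $1$ for $t\geq1$. The curve $\xi(t)=e^{dt}\sum_{j=1}^r\phi^{(r-j)}(t)\eta_j$ satisfies
$$
\dot\xi-D\xi=e^{dt}\sum_{j=0}^{r-1}\phi^{(r-j)}(t)\,(\eta_{j+1}-\Delta\eta_j)\in\fb.
$$
So it solves the linearized system $\dot\xi=D\xi+\sum u_jB_j$ for an input $u$ supported in $[0,1]$. It vanishes for $t\leq0$ and equals $e^{dt}Z$ for $t\geq1$. Hence $u$ is a loop and $F_1(u)=1$. As $\xi(t)\in\fc$, we have $\sigma(\tilde x(t),B\varepsilon_j)=0$ for all $t$ and $j$, and in particular $F_2(u)=0$.

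Taking Fourier transforms in this identity gives $\Pi(\omega)v(\omega)=0$, where $v(\omega)=\int e^{-i\omega t}\tilde u\,dt$. The function $v$ is analytic and not identically zero, so $\det\Pi\equiv0$.

(c) The reachable space of the linearized system is $\fk$. Take an input that steers this system from $0$ to $Z$.

(d) If $\Pi\equiv0$, its expansion at infinity gives $\sigma(H^kBu,Bu')=0$ for all $k,u,u'$. By (\ref{ham}) and the Kalman condition we get $\sigma=0$, which is false. \fin

\begin{theorem}\label{heis}
Let $(\Sigma)$ be a linear system on $\Hh^n$, or on $\Hh^n\times\R^k$, that satisfies the rank condition. The following assertions are equivalent:
\begin{enumerate}
\item[(i)] $(\Sigma)$ is controllable;
\item[(ii)] there is no barrier;
\item[(iii)] at least one of (C1), (C2), (C3) holds.
\end{enumerate}
\end{theorem}

\demo We have seen that (i) implies (ii), and (ii) implies (iii) by Proposition \ref{obstruction}. Assume (iii). By Theorem \ref{twostep} it suffices to show that $F$ is unbounded above and below on $\U_+$ and on $\U_-$. A shift multiplies $F_1$ and $F_2$ by a positive constant, so the loops of Lemma \ref{loops} can be moved to either half-line.

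Under (C1) or (C2), their real multiples give arbitrarily large values of both signs. Under (C3), $F(su)$ and $F(-su)$ have opposite signs for small $s\neq0$. As $d=0$, concatenating $j$ copies of a loop multiplies $F$ by $j$, and we conclude again. \fin

\subsection{Consequences}\label{conseq}

When $m=1$, items (b) and (d) of Lemma \ref{loops} rule out (C2). This gives the following.

\begin{corollary}
A one-input system on $\Hh^n$ that satisfies the rank condition is controllable if and only if the rational function $\Pi$ has a real zero or a real pole of odd order, or $d=0$ and $\fk=\g$.
\end{corollary}

\noindent\textbf{Decoupled systems.} For (\ref{decoupled}) a direct computation gives
$$
\Pi(\omega)=\operatorname{diag}\Big(\frac{c_j}{\omega^2+d^2/4+b_jc_j}\Big),\qquad\fs=\fb.
$$
So (C2) fails, and (C3) means that $d=0$ and some $f_j\neq0$. Condition (C1) means that one diagonal entry changes sign or that two of the $c_j$ have opposite signs. Applying Theorem \ref{heis} to $(\Sigma)$ and to each $(\Sigma_j)$, we recover Theorem \ref{dj}.

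\medskip
\noindent\textbf{The conjecture of Dath and Jouan.} It concerns the systems with $d\neq0$ for which $Z$ is not in the Lie algebra generated by $\fb$ \cite[Section 4.1]{DJ2}. It states that they are controllable unless some change of variable $w=z+P(x)$ gives $\dot w=dw+l+Q$ with $Q\geq0$ and an inclusion between the kernels of $l$ and $Q$. The coordinate $z$ of \cite{DJ2} differs from ours by a quadratic form in $x$, which is absorbed in $P$.

The equivalence of (i) and (ii) in Theorem \ref{heis} proves this statement, under the rank condition and with two corrections. First, both signs of $Z$ must be allowed. Second, the inclusion is printed in \cite{DJ2} as $\ker l\subset\ker Q$, and must be reversed. Indeed the printed one forces $Q$ to have rank at most one. But for a non-controllable system (\ref{decoupled}) with $n\geq2$, the first relation in (\ref{lure}) shows that $Q$ restricts to $\frac12\sum c_jx_j^2$ on $\fb$. The reversed inclusion is the one that characterizes the existence of a minimum of $l+Q$, and is presumably the intended one.

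\medskip
\noindent\textbf{Two examples in $\Hh^2$.} Take a basis with nonzero brackets $[e_4,e_1]=[e_2,e_3]=Z$. Let $d$ be arbitrary, $L=0$, $He_j=e_{j+1}$ for $j\leq3$, and $He_4=0$. Both systems below satisfy the rank condition.

For the single field $B_1=e_1+ae_3$ we find $\fk=V$ and $\Pi(\omega)=(1-2a\omega^2)/\omega^4$. The system is controllable if and only if $a>0$.

For the commuting fields $B_1=e_1$ and $B_2=e_2+aZ$ we find $v^*\Pi(\omega)v=|v_1+i\omega v_2|^2/\omega^4$, so (C1) fails. If $a=0$, then $\fs\subset\fk=V$. If $a\neq0$, then $\fs_2$ contains $e_2$ and $B_2$, hence $Z$. The system is controllable if and only if $a\neq0$. Taking $d\neq0$ shows that (C2) cannot be omitted.

\section{Reduction to Heisenberg quotients}\label{secred}

We return to a derived algebra $\z$ of any dimension. Let $\lambda\in\z^*\setminus\{0\}$ satisfy $\lambda C=d\lambda$ with $d\in\R$. Then $\ker\lambda$ is a $D$-invariant ideal, and $\g/\ker\lambda$ has a one-dimensional derived algebra.

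\begin{definition}
The system $(\Sigma_\lambda)$ induced on $G/\exp(\ker\lambda)$ is called a \textbf{Heisenberg quotient} of $(\Sigma)$. Its Popov matrix is denoted by $\Pi_\lambda$.
\end{definition}

This system has the same pair $(A,B)$ and the same loops as $(\Sigma)$, with $F_i$ replaced by $\lambda F_i$. Its controllability is decided by Theorem \ref{heis}.

\subsection{The reduction theorem}

We use an elementary case of Landau's theorem on Laplace transforms. Let $\psi$ be a vector-valued exponential polynomial. The function $\hat\psi(s)=\int_0^\infty e^{st}\psi(t)\,dt$ is rational. The integral converges absolutely for $\re s<\alpha(\psi)$, where $\alpha(\psi)$ is the smallest real part of a pole, and $\alpha(0)=+\infty$. Suppose that $\psi\neq0$ and that $|\psi|\leq\ell(\psi)$ on $[0,\infty)$ for some linear form $\ell$. Then $|\hat\psi(s)|\leq\ell(\hat\psi(\re s))$ for $\re s<\alpha(\psi)$, and so \emph{the real number $\alpha(\psi)$ is itself a pole}.

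\begin{theorem}\label{reduc}
Let $G$ be simply connected and two-step nilpotent. Assume the rank condition and one of the following hypotheses:
\begin{enumerate}
\item[(H1)] $\det\Pi_\lambda\not\equiv0$ for every Heisenberg quotient with $d\neq0$ (this always holds if $m=1$);
\item[(H2)] the nonzero real eigenvalues of $C$ are semisimple, and no ratio of two of them lies in the open interval $(1,2)$.
\end{enumerate}
Then $(\Sigma)$ is controllable if and only if all its Heisenberg quotients are controllable.
\end{theorem}

\demo The assertion about $m=1$ is Lemma \ref{loops}(d), and the quotients of a controllable system are controllable. Suppose that all the $(\Sigma_\lambda)$ are controllable and that $(\Sigma)$ is not. Time reversal changes $C$ into $-C$ and $\Pi_\lambda(\omega)$ into $-\Pi_\lambda(-\omega)$, so it preserves the hypotheses. By Theorem \ref{twostep} we may therefore assume that $\mu F\geq-\kappa$ on $\U_+$, with $\mu\neq0$ and $\kappa>0$.

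\textit{Step 1: choice of a quotient.} Let $\Gamma$ be the closed convex cone of the $\nu\in\z^*$ such that $\nu F_2\geq0$ on $\U_+$. Multiplying loops by large constants shows that $\mu\in\Gamma$. By (\ref{shift}), $\psi(t)=\mu e^{-tC}$ lies in $\Gamma$ for $t\geq0$. By Lemma \ref{interior} the cone $F_2(\U_+)$ contains a ball of radius $1$. If $\zeta$ is its center, then $|\nu|\leq\nu(\zeta)$ on $\Gamma$.

Consequently $d=\alpha(\psi)$ is a pole of $\hat\psi(s)=\mu(C-s)^{-1}$, of some order $k\geq1$. Set
$$
\lambda=\lim_{s\uparrow d}\,(d-s)^k\hat\psi(s)\in\Gamma\setminus\{0\}.
$$
From $\hat\psi(s)(C-s)=\mu$ we get $\lambda C=d\lambda$. By (\ref{shift}), $\lambda F_2\geq0$ on all loops. Hence $(\Sigma_\lambda)$ does not satisfy (C1), by Lemma \ref{loops}(a).

\textit{Step 2: an inequality.} Let $u\in\U([0,T])$ and $\psi_i(t)=\psi(t)F_i(u)$, so that $\psi_2\geq0$. Let $h$ be bounded and measurable, with compact support in $[0,\infty)$. Apply $\mu F\geq-\kappa$ to the loop
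$$
\sum_{j\geq0}h(\tau+jT)\,u(\cdot-\tau-jT)
$$
and integrate over $\tau\in[0,T]$. We obtain $\int_0^\infty(h\psi_1+h^2\psi_2)\,dt\geq-\kappa T$.

Let $s<d$ with $2s<\alpha(\psi_2)$. Taking for $h$ the truncations of $re^{st}$ gives $r\hat\psi_1(s)+r^2\hat\psi_2(2s)\geq-\kappa T$ for all real $r$. Therefore
\begin{equation}\label{key}
\hat\psi_1(s)^2\leq4\kappa T\,\hat\psi_2(2s).
\end{equation}
If $\lambda F_1(u)\neq0$, the left-hand side is equivalent to a positive multiple of $(d-s)^{-2k}$ as $s\uparrow d$.

\textit{Step 3: the case $d\leq0$.} Since $(\Sigma_\lambda)$ is controllable, $\lambda F$ takes negative values. As $\lambda F_2\geq0$, some loop has $\lambda F_1(u)\neq0$, and we may shift it into an interval $[0,T]$. For $s<d$ we have $2s<s<\alpha(\psi_2)$, and
$$
\hat\psi_2(2s)\leq\hat\psi_2(s)=O\big((d-s)^{-k}\big).
$$
This contradicts (\ref{key}).

\textit{Step 4: the case $d>0$.} By Theorem \ref{heis}, $(\Sigma_\lambda)$ satisfies (C2). Lemma \ref{loops}(b) gives a loop $u\in\U([0,1])$ with $\lambda F_1(u)=1$ and $\lambda F_2(u)=0$. It also shows that (H1) fails. So (H2) holds, and $k=1$.

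As $\lambda F_2(u)=0$, the function $\hat\psi_2$ has no pole at $d$. If $\psi_2\neq0$, then $\alpha(\psi_2)$ is a pole of $\hat\psi_2$, hence a real eigenvalue of $C$ greater than $d$. By (H2) it is at least $2d$, and the pole is simple. Whether or not $\psi_2=0$, (\ref{key}) thus holds for all $s<d$, and its right-hand side is $O((d-s)^{-1})$. This is again a contradiction. \fin

\begin{corollary}
If $D$ has no real eigenvalue on $[\g,\g]$, then $(\Sigma)$ is controllable if and only if it satisfies the rank condition.
\end{corollary}

Indeed (H2) holds and there is no Heisenberg quotient.

\subsection{An example in $\Hh^1\times\Hh^1$}

Let $[X_j,Y_j]=Z_j$ and $B_j=X_j$ for $j=1,2$. Given $0<d_1<d_2$, define a derivation by
$$
DX_1=Y_1+Z_2,\quad DX_2=Y_2+Z_1,\quad DY_j=d_jY_j,\quad DZ_j=d_jZ_j.
$$
The rank condition holds.

\begin{proposition}
Both Heisenberg quotients of this system are controllable. The system itself is controllable if and only if $d_2\geq2d_1$.
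\end{proposition}

\demo In the quotient by $Z_2$ we have $\Delta=D-d_1$, and $X_2,Y_2,Z_1$ are central. So $X_2\in\fs_1$, then $Y_2+Z_1\in\fs_2$, and then $\Delta(Y_2+Z_1)=(d_2-d_1)Y_2\in\fs_3$. Hence $Z_1\in\fs$ and (C2) holds. The other quotient is treated in the same way. If $d_2\geq2d_1$, Theorem \ref{reduc} gives controllability.

Suppose that $d_2<2d_1$. After replacing $z_j$ by $z_j+\frac12x_jy_j$, the equations are $\dot x_j=u_j$, $\dot y_j=x_j+d_jy_j$ and
$$
\dot z_1=d_1z_1+\tfrac12x_1^2+x_2,\qquad\dot z_2=d_2z_2+\tfrac12x_2^2+x_1.
$$
Minimizing over $x_1$ and $x_2$ gives
$$
\frac{d}{dt}\big(e^{-d_1t}z_1+e^{-d_2t}z_2\big)\geq-\tfrac12e^{(d_1-2d_2)t}-\tfrac12e^{(d_2-2d_1)t}.
$$
The right-hand side is integrable on $[0,\infty)$. So $z_1+z_2$ is bounded above on $\A^-$, and the system is not controllable. \fin

Thus no ratio in $(1,2)$ can be allowed in (H2).

\section{Conclusion}

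On $\Hh^n$ the controllability problem with unbounded inputs is solved by Theorem \ref{heis}. The two mechanisms found by Dath and Jouan for regular decoupled systems, non-real eigenvalues in one cell and opposite signs in two cells, are both sign changes of the Popov matrix. Coupled systems have further ones: a sign change at a zero of $\Pi$, and condition (C2).

When the derived algebra has a larger dimension, controllability may depend on the ratios of the eigenvalues of the drift. If neither (H1) nor (H2) holds, Theorem \ref{twostep} is still a necessary and sufficient condition. It is then expressed through linear-quadratic problems on a half-line, and we have not turned it into a finite algebraic test.

\begin{thebibliography}{99}

\bibitem{BM} K. Beauchard, F. Marbach, \emph{Quadratic obstructions to small-time local controllability for scalar-input differential systems}, arXiv:1705.07991.

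\bibitem{BP} K. Beauchard, E. Pozzoli, \emph{Small-time controllability of affine systems and quadratic Lie brackets}, arXiv:2611.02293.

\bibitem{Bra} R. F. Brammer, \emph{Controllability in linear autonomous systems with positive controllers}, SIAM J. Control 10 (1972), 339--353.

\bibitem{Br} R. W. Brockett, \emph{Controllability with quadratic drift}, Math. Control Relat. Fields 3 (2013), 433--446.

\bibitem{DS1} A. Da Silva, \emph{Controllability of linear systems on solvable Lie groups}, SIAM J. Control Optim. 54 (2016), 372--390.

\bibitem{DS2} A. Da Silva, \emph{Open reachable sets and control sets for linear control systems on Lie groups}, arXiv:2612.26591.

\bibitem{DDR} A. Da Silva, O. Duman, A. F. P. Rojas, \emph{A complete classification of control sets for singular linear control systems on the Heisenberg group}, arXiv:2510.08751.

\bibitem{DJ1} M. Dath, Ph. Jouan, \emph{Controllability of linear systems on low dimensional nilpotent and solvable Lie groups}, J. Dyn. Control Syst. 22 (2016), 207--225.

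\bibitem{DJ2} M. Dath, Ph. Jouan, \emph{Controllability of linear systems on generalized Heisenberg groups}, arXiv:1510.04224.

\bibitem{HHL} J. Hilgert, K. H. Hofmann, J. D. Lawson, \emph{Lie Groups, Convex Cones, and Semigroups}, Oxford University Press, 1989.

\bibitem{Jo} Ph. Jouan, \emph{Controllability of linear systems on Lie groups}, J. Dyn. Control Syst. 17 (2011), 591--616.

\bibitem{Ju} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{MT} A. Megretski, S. Treil, \emph{Power distribution inequalities in optimization and robustness of uncertain systems}, J. Math. Systems Estim. Control 3 (1993), 301--319.

\bibitem{SB} W. E. Schmitendorf, B. R. Barmish, \emph{Null controllability of linear systems with constrained controls}, SIAM J. Control Optim. 18 (1980), 327--345.

\bibitem{Wi1} J. C. Willems, \emph{Least squares stationary optimal control and the algebraic Riccati equation}, IEEE Trans. Automat. Control 16 (1971), 621--634.

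\bibitem{Wi2} J. C. Willems, \emph{Almost invariant subspaces: an approach to high gain feedback design, Part I}, IEEE Trans. Automat. Control 26 (1981), 235--252.

\bibitem{Ya} V. A. Yakubovich, \emph{A frequency theorem in control theory}, Siberian Math. J. 14 (1973), 265--289.

\end{thebibliography}

\end{document}
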